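\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tp}{\widehat\theta^{\mathsf p}}
\newcommand{\td}{\widehat\theta^{\mathsf d}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{Demand Confidence Intervals in Contextual Dynamic Pricing:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
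Adaptive pricing produces dependent sales data, on which classical confidence intervals can fail. Wang, Chen, Chang and Ge addressed this with a de-biased estimator built from a ``whitening'' matrix. Their main theorem asserts that the estimator is asymptotically normal, and they deduce exact point-wise and uniform confidence intervals for the demand function. We show that this theorem is false as stated: in a one-dimensional linear model satisfying all of its hypotheses, the coverage of their intervals can be arbitrarily close to zero. We then change the whitening matrix and give a short proof of all three conclusions for the same model. The new intervals have width of order $T^{-1/2}$ over $T$ periods, and require neither a stable design nor knowledge of the pricing policy. The matrix is specified by one sign per period. Its normalized variance does not depend on the signs, and its bias is controlled by one telescoping identity.
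\end{abstract}

\section{Introduction}

A seller who learns demand while setting prices needs to know how accurate the learned demand curve is. The difficulty is that later prices, and possibly later customers, respond to earlier sales. We study this question in the model of \citet{wang}. In period $t=1,\dots,T$ the seller observes a context $x_t$, posts a price $p_t$, and receives the demand
\[
d_t=f(p_t,x_t;\theta_0)+\xi_t .
\]
The function $f$ is known, $\theta_0\in\R^d$ is unknown, and the noise $\xi_t$ has conditional mean zero and conditional variance $\nu(p_t,x_t;\theta_0)^2$. Both $x_t$ and $p_t$ may depend on the whole past.

Write $f_t(\theta)=f(p_t,x_t;\theta)$ and $\nu_t(\theta)=\nu(p_t,x_t;\theta)$, and let $\rho_t(\theta)=\rho(d_t,p_t,x_t;\theta)$ for a risk function $\rho$. Let $\widehat\theta_k$ minimize $\sum_{t\le k}\rho_t(\theta)$ over the parameter set $\Theta$. The \emph{pilot} estimate is $\tp=\widehat\theta_T$. Given a \emph{whitening matrix} $W=(w_1,\dots,w_T)\in\R^{d\times T}$, the \emph{de-biased} estimate is
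\begin{equation}\label{eq:debias}
\td=\tp+\sum_{t=1}^T w_t\big(d_t-f_t(\tp)\big).
\end{equation}
Let $G\in\R^{T\times d}$ have rows $\nabla f_t(\tp)^\top$, and let $D=\diag(\nu_t(\theta_0)^2)_{t\le T}$. Theorem~1 of \citet{wang}\footnote{All statements about that paper, and all numbering, refer to its arXiv text.} asserts that
\begin{equation}\label{eq:normal}
(WDW^\top)^{-1/2}(\td-\theta_0)\dto\mathcal N(0,I)
\end{equation}
whenever $w_t$ is determined by the past and $(p_t,x_t)$, and
\begin{equation}\label{eq:oldcond}
\E\sum_t\|w_t\|^3\to0,\qquad
\frac{\max\{\|I-WG\|\,\|\tp-\theta_0\|,\ \|\tp-\theta_0\|^2\}}{\min\{1,\lambda_{\min}(WDW^\top)^{1/2}\}}\pto0 .
\end{equation}
For a particular $W$, their Theorems~2 and~3 deduce that point-wise and uniform intervals for $f(\cdot,\cdot;\theta_0)$ have limiting coverage exactly $1-\alpha$.

\subsection{Our contribution: a counterexample and a short proof of the corrected result}

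We do not prove the theorem literally as stated, because it is false. Proposition~\ref{prop:counter} refutes it, together with both coverage theorems, for the whitening matrix of \citet{wang} itself. One must therefore strengthen the conditions on $W$ or use a different $W$. We treat both options.

\paragraph{A corrected criterion.} Theorem~\ref{thm:normal} proves \eqref{eq:normal} for general $W$, provided that the variance stabilizes after rescaling and the third-moment condition holds on that scale.

\paragraph{The full conclusion, with no stability assumption on the data.} Our main result, Theorem~\ref{thm:main}, proves \eqref{eq:normal} and both coverage statements for the estimator \eqref{eq:debias} with a new $W$. It applies to all the demand models, policies and context processes of Sec.~\ref{sec:model}, which are those of the original analysis. The intervals have width $O_P(T^{-1/2})$. This rate matters: at any slower rate, one could obtain exact coverage just by adding independent Gaussian noise to the pilot.

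\medskip
The proof is short because the variance of our matrix is fixed in advance. Each column is a coordinate vector divided by the noise level, and only its sign is used to reduce the bias. Expanding one square then replaces the stopping-time analysis of the original whitening procedure. Second moments replace matrix concentration inequalities, two risk minimizations replace one per period, and a single argument covers both kinds of interval. Apart from elementary probability and calculus, the proof of Theorem~\ref{thm:main} uses only L\'evy's continuity theorem.

\subsection{Related works}

The estimator \eqref{eq:debias} and its bias--variance decomposition are due to \citet{deshpande} for linear models and to \citet{wang} for general $f$. The role of a stable variance goes back to \citet{laiwei}. The revised arXiv text of \citet{deshpande} and the work of \citet{khamaru} both impose conditions of this type. Theorem~\ref{thm:normal} is a result of the same kind, and its Fourier step is the classical proof of the martingale central limit theorem \citep{brown,hallheyde}, which we write out.

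Closest to Theorem~\ref{thm:main} are \citet{khamaru} and \citet{ying}, who construct stable weights for linear models without knowing the policy. Their general limit theorems normalize the error by a random matrix. This gives confidence ellipsoids but does not directly give exact intervals for linear functionals, as \citet[Sec.~3.2]{khamaru} explain; they use a separate estimator for each direction. Our normalization is a random \emph{scalar}, so one estimator serves all prices and contexts. Nonlinear models are treated by \citet{lin} and \citet{leiner} using the sampling probabilities.

Our construction combines known ideas. Dividing each term by its conditional standard deviation and rescaling at the end appears in \citet{luedtke} and \citet{hadad}. For a homoscedastic linear model with $d=1$, our estimator is the sign-instrument (Cauchy) estimator of \citet{soshin}, applied after a burn-in. Choosing signs greedily against a squared distance is the method of approachability \citep{blackwell} and of balancing games \citep{spencer}. The counterexample adapts the optional-stopping effect discussed by \citet{robbins}. We have not seen elsewhere the use of signs to steer the bias matrix toward an unspecified multiple of the identity.

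\subsection{Notations and paper organization}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\tr(A^\top B)$. The \emph{trace-free part} of a $d\times d$ matrix is $A^\circ=A-(\tr A/d)I$. The coordinate vectors are $e_1,\dots,e_d$. Gradients are in $\theta$, and limits are as $T\to\infty$ with $d$ fixed. Positive constants $c,C$ may change from line to line but do not depend on the period or the horizon.

Sec.~\ref{sec:model} lists the assumptions and Sec.~\ref{sec:counter} gives the counterexample. Sec.~\ref{sec:main} contains the algorithm and the whole proof of the main result, and Sec.~\ref{sec:conclusion} concludes. Two side results are proved in the appendix.

\section{Models and Assumptions}\label{sec:model}

Let $\F_t$ be generated by the data of periods $1,\dots,t$, and let $\G_t$ be generated by $\F_{t-1}$ and $(p_t,x_t)$. The pairs $(p,x)$ range over a compact set $\mathcal Z=[p_{\min},p_{\max}]\times\mathcal X$. The set $\Theta\ni\theta_0$ is compact, and $\mathbb B$ is a closed ball containing $\Theta$ in its interior. The following assumptions hold throughout.

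\begin{itemize}
\item[(A)] \emph{The demand model.} The function $f$ is continuously differentiable in $\theta$, the gradient $\nabla f$ is bounded on $\mathcal Z\times\mathbb B$, and as $r\to0$,
\[
\omega(r):=\sup\big\{\|\nabla f(p,x;\theta)-\nabla f(p,x;\theta_0)\|:(p,x)\in\mathcal Z,\ \theta\in\mathbb B,\ \|\theta-\theta_0\|\le r\big\}\to0 .
\]
\item[(B)] \emph{The noise.} We have $\E[\xi_t|\G_t]=0$, $\E[\xi_t^2|\G_t]=\nu_t(\theta_0)^2$ and $\E[|\xi_t|^3|\G_t]\le C$. The known function $\nu$ is $C$-Lipschitz in $\theta\in\Theta$, and $0<\nu_{\min}\le\nu(p,x;\theta_0)\le C$.
\item[(C)] \emph{The risk function.} The first three derivatives of $\rho_t$ are bounded by $C$ on $\mathbb B$, and $\E[\nabla\rho_t(\theta_0)|\G_t]=0$.
\item[(D)] \emph{The contexts.} For some unknown $\kappa>0$, all $t$ and all $\theta\in\mathbb B$,
\[
\E[\nabla f_t(\theta_0)\nabla f_t(\theta_0)^\top|\F_{t-1}]\succeq\kappa I,\qquad
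\E[\nabla^2\rho_t(\theta)|\F_{t-1}]\succeq\kappa I .
\]
\end{itemize}

These are Assumptions (A1)--(D1) of \citet{wang}, read as their proofs use them: bounds are uniform, and noise moments are conditional on the past. Their proofs use $\omega(r)=O(r)$, whereas we need only $\omega(r)\to0$.

\section{Limitation of the Original Whitening Procedure}\label{sec:counter}

The matrix of \citet[Algorithm~2]{wang} has a parameter $\eta=T^{-\upsilon}$ with $\upsilon\in(1/2,1)$. With $u_t=\nabla f_t(\widehat\theta_{t-1})$ and $Q_1=I$, it is defined by
\begin{equation}\label{eq:oldW}
w_t=\text{the projection of }\frac{Q_tu_t}{\|u_t\|^2}\text{ onto }\{w:\|w\|\le\eta\},\qquad Q_{t+1}=Q_t-w_tu_t^\top .
\end{equation}
Once $Q_t=0$, all later weights vanish. The contexts control when this happens, so they can stop the sum $\sum_t w_t\xi_t$ when it is unusually large.

\begin{proposition}\label{prop:counter}
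Fix $\alpha,\beta\in(0,1)$ and $\upsilon\in(1/2,1)$, and let $z=z_{\alpha/2}$ be the standard normal $(1-\alpha/2)$-quantile. There is a linear model with $d=1$, satisfying all assumptions of \citet{wang}, in which the matrix \eqref{eq:oldW} satisfies \eqref{eq:oldcond} and yet
\[
\limsup_{T\to\infty}\ \Pr\big[|\td-\theta_0|\le z\,(WDW^\top)^{1/2}\big]\le\beta .
\]
\end{proposition}

\begin{proof}
Take $f(p,x;\theta)=x\theta$, $\Theta=[1,3]$, $\theta_0=2$, the squared loss, and independent uniform signs $\xi_t$, so that $\nu\equiv1$. Let $\mathcal X=[1,K]$, with $K$ chosen below. Since $x\ge1$, all assumptions hold for every context process.

Put $S_t=\xi_1+\dots+\xi_t$, which is a function of the observed history. Define
\[
\tau=\min\{t:\ \delta/\eta\le t\le1/(2\eta),\ |S_t|>3z\sqrt t\},\qquad\min\emptyset=\infty .
\]
Brownian motion satisfies $\limsup_{s\downarrow0}|B_s|/\sqrt s=\infty$ almost surely. By Donsker's theorem we can therefore fix $\delta\in(0,1/2)$ such that $\Pr[\tau=\infty]\le\beta/2$ for large $T$. Fix $K\ge\max\{1/\delta,\,2/(\beta\delta z^2)\}$. Let $x_t=1$ for $t\le\tau$ and $x_t=K$ for $t>\tau$. This rule uses the horizon, which is part of the model specification in \citet{wang}.

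Recursion \eqref{eq:oldW} becomes $w_t=\min\{\eta,Q_t/x_t\}$, and $Q_t$ reaches $0$ after at most $\lceil1/\eta\rceil\le T$ steps. Hence
\[
WG=\sum_t w_tx_t=1,\qquad \td-\theta_0=\sum_t w_t\xi_t .
\]
Also $\sum_t w_t^3\le\eta^2$, $(WDW^\top)^{1/2}\ge w_1=\eta$, and $|\tp-\theta_0|^2=O_P(1/T)=o_P(\eta)$ by Lemma~\ref{lem:pilot} below. So \eqref{eq:oldcond} holds.

Since $\sum_{t>\tau}w_t\le1/K$, we have $\sum_{t>\tau}w_t^2\le\eta/K$. By Chebyshev's inequality, the martingale sum $\sum_{t>\tau}w_t\xi_t$ exceeds $z\sqrt{\delta\eta}$ in absolute value with probability at most $1/(K\delta z^2)\le\beta/2$. Suppose that it does not, and that $\tau<\infty$. Then $w_t=\eta$ for $t\le\tau$, and $\eta/K\le\delta\eta\le\eta^2\tau$. It follows that $WDW^\top\le2\eta^2\tau$ and
\[
|\td-\theta_0|\ge3z\eta\sqrt\tau-z\eta\sqrt\tau\ge\sqrt2\,z\,(WDW^\top)^{1/2}. \qedhere
\]
\end{proof}

For $\beta<1-\alpha$ this contradicts \eqref{eq:normal}. The prediction error at $x$ is $x|\td-\theta_0|$, and the point-wise half-width is $xz(WDW^\top)^{1/2}$. The uniform half-width tends to $Kz(WDW^\top)^{1/2}$ as the Monte-Carlo sample grows. Both intervals therefore have limiting coverage at most $\beta$.

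The error lies in the proof of Lemma~2 of \citet{wang}. There the term linear in $\xi_t$ is given conditional mean zero while it is multiplied by $\exp\{-a^\top WDW^\top a/2\}$. This factor depends on later weights, and hence on $\xi_t$.

\section{Main Algorithm and Analysis}\label{sec:main}

Algorithm~\ref{alg:main} is the procedure of \citet{wang} with a different whitening step.\footnote{The formula for $\widehat\sigma_{px}$ printed in their Algorithm~1 omits $W$. We follow the form used in their supplement, here and in Sec.~\ref{sec:counter}.}

\begin{algo}[Demand confidence intervals]\label{alg:main}\leavevmode
\begin{enumerate}
\item Compute the pilot $\tp$, the matrix $W$ of Algorithm~\ref{alg:white} below, the estimate $\td$ of \eqref{eq:debias}, and $\widehat D=\diag(\nu_t(\tp)^2)_{t\le T}$.
\item \emph{Point-wise interval.} Report $f(p,x;\td)\pm z_{\alpha/2}\widehat\sigma_{px}$, where
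\[
\widehat\sigma_{px}^2=\nabla f(p,x;\tp)^\top W\widehat DW^\top\nabla f(p,x;\tp).
\]
\item \emph{Uniform interval.} Draw $M$ independent vectors $\zeta\sim\mathcal N(0,W\widehat DW^\top)$. Let $s_\alpha$ be the empirical $(1-\alpha)$-quantile of $\sup_{(p,x)\in\mathcal Z}|\nabla f(p,x;\tp)^\top\zeta|$. Report $f(\cdot,\cdot;\td)\pm s_\alpha$.
\end{enumerate}
\end{algo}

Sec.~\ref{sec:debias} gives a criterion for normality, and Sec.~\ref{sec:pilot} shows that $\tp-\theta_0=O_P(T^{-1/2})$. Sec.~\ref{sec:white} constructs a matrix meeting the criterion, and Sec.~\ref{sec:ci} deduces coverage.

\subsection{Analysis of the de-biased estimator}\label{sec:debias}

Only $W$ up to a scalar factor has to be non-anticipating, because such a factor cancels in the normalized noise term.

\begin{theorem}\label{thm:normal}
Let $W=V/\mu$, where $V=(v_1,\dots,v_T)$ and the scalar $\mu>0$ may depend on all the data. Suppose that:
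\begin{enumerate}
\item each $v_t$ is $\G_t$-measurable;
\item $\sum_t\|v_t\|^3\pto0$, and $VDV^\top\pto\Sigma$ for a deterministic positive definite $\Sigma$;
\item $\|I-WG\|\,\|\tp-\theta_0\|\big/\lambda_{\min}(WDW^\top)^{1/2}\pto0$.
\end{enumerate}
Then $\mu(\td-\theta_0)\dto\mathcal N(0,\Sigma)$, and \eqref{eq:normal} holds.
\end{theorem}

\begin{proof}
\emph{The bias.} Let $\Delta=\tp-\theta_0$, which is $O_P(T^{-1/2})$ by Lemma~\ref{lem:pilot}. By the mean value theorem, $d_t-f_t(\tp)=\xi_t-\nabla f_t(\tp)^\top\Delta+r_t$ with $|r_t|\le2\omega(\|\Delta\|)\|\Delta\|$. In vector form,
\begin{equation}\label{eq:decomp}
\mu(\td-\theta_0)=V\xi+(\mu I-VG)\Delta+Vr,\qquad \|r\|\le2\sqrt T\,\omega(\|\Delta\|)\|\Delta\|\pto0 .
\end{equation}
We have $\|V\|^2\le\|VDV^\top\|/\nu_{\min}^2=O_P(1)$, so $Vr\pto0$. Given Condition~2, Condition~3 is equivalent to $\|\mu I-VG\|\,\|\Delta\|\pto0$. Only $V\xi$ remains.

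\emph{The noise.} Fix $a\in\R^d$, and put
\[
y_t=a^\top v_t,\qquad q_t=\sum_{s\le t}y_s^2\nu_s(\theta_0)^2,\qquad \ell_t=\sum_{s\le t}|y_s|^3 .
\]
Then $q_T\pto q:=a^\top\Sigma a$ and $\ell_T\pto0$. Replace $y_t$ by $0$ from the first $t$ with $q_t+\ell_t>q+1$ onward, and recompute the sums. This keeps $y_t$ $\G_t$-measurable and, with probability tending to one, changes nothing. We may thus assume $q_T+\ell_T\le q+1$.

The process $\Phi_t=\exp\{i\sum_{s\le t}y_s\xi_s+q_t/2\}$ is now bounded, and $\Phi_0=1$. Taylor's formula and (B) give
\[
\E[\Phi_t|\G_t]=\Phi_{t-1}\,e^{y_t^2\nu_t(\theta_0)^2/2}\Big(1-\tfrac12y_t^2\nu_t(\theta_0)^2+O(|y_t|^3)\Big)=\Phi_{t-1}+O(|y_t|^3).
\]
Summing over $t$ gives $|\E\Phi_T-1|\le C\,\E\ell_T$. Therefore, by bounded convergence,
\[
\big|e^{q/2}\,\E e^{i\sum_t y_t\xi_t}-1\big|\le C\,\E\ell_T+\E\big|e^{q_T/2}-e^{q/2}\big|\to0 .
\]
L\'evy's continuity theorem yields $V\xi\dto\mathcal N(0,\Sigma)$. Finally, the left side of \eqref{eq:normal} equals $(VDV^\top)^{-1/2}\mu(\td-\theta_0)$, so Slutsky's lemma gives \eqref{eq:normal}.
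\end{proof}

The convergence of $VDV^\top$ cannot be dropped: the example of Sec.~\ref{sec:counter}, with $\mu=\eta^{-1/2}$, meets all the other conditions. Proposition~\ref{prop:rates} in the appendix allows different rates in different directions.

\subsection{Analysis of the pilot estimate}\label{sec:pilot}

\begin{lemma}\label{lem:pilot}
For $1\le k\le T$, we have $\E\|\widehat\theta_k-\theta_0\|^2\le C/k$.
\end{lemma}

\begin{proof}
By orthogonality, an average of $k$ bounded martingale differences has mean square at most $C/k$. Let $L=k^{-1}\sum_{t\le k}\rho_t$. For fixed $\theta\in\mathbb B$, (C) and (D) show that $\nabla^2L(\theta)$ is such an average plus a matrix $\succeq\kappa I$. So $\nabla^2L(\theta)\succeq\frac34\kappa I$ except with probability $C/k$.

The Hessian $\nabla^2L$ is $C$-Lipschitz. A union bound over one finite net of $\mathbb B$, independent of $k$, thus gives $\nabla^2L\succeq\frac12\kappa I$ on all of $\mathbb B$ except with probability $C/k$. On this event,
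\[
0\ge L(\widehat\theta_k)-L(\theta_0)\ge-\|\nabla L(\theta_0)\|\,\|\widehat\theta_k-\theta_0\|+\tfrac\kappa4\|\widehat\theta_k-\theta_0\|^2 ,
\]
so $\|\widehat\theta_k-\theta_0\|\le4\|\nabla L(\theta_0)\|/\kappa$. By (C), $\nabla L(\theta_0)$ is also an average of bounded martingale differences, so $\E\|\nabla L(\theta_0)\|^2\le C/k$. Off the event, the error is at most the diameter of $\Theta$.
\end{proof}

\subsection{The whitening procedure}\label{sec:white}

We assign the periods to the $d$ coordinates in rotation and take $v_t$ proportional to $\pm e_j/\nu_t$. Then $VDV^\top\approx I$ for every choice of signs. We choose the signs to make $VG$ close to a large multiple of $I$, and we call that multiple $\mu$.

\begin{algo}[Whitening by signs]\label{alg:white}\leavevmode
\begin{enumerate}
\item Let $n=\lfloor(T-\sqrt T)/d\rfloor$, $m=T-dn$ and $\bar\theta=\widehat\theta_m$. Set $A_m=0\in\R^{d\times d}$, and $v_t=0$ for $t\le m$.
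\item For $t=m+1,\dots,T$, let $j=j(t)$ run cyclically through $1,\dots,d$, and set
\begin{align*}
h_t&=\frac{\nabla f_t(\bar\theta)}{\nu_t(\bar\theta)}, &
\varepsilon_t&=\sign\big(e_j^\top(\sqrt T\,I-A_{t-1}^\circ)h_t\big),\\
v_t&=\frac{\varepsilon_te_j}{\sqrt n\,\nu_t(\bar\theta)}, &
A_t&=A_{t-1}+\varepsilon_te_jh_t^\top .
\end{align*}
\item Output $W=V/\mu$, where $\mu=\tr A_T/(d\sqrt n)$.
\end{enumerate}
\end{algo}

We take $\sign(0)=1$. If $\nu_t(\bar\theta)$ or $\mu$ is not positive, we replace it by $1$; the proof below shows that this has vanishing probability. The sign rule greedily increases $2\sqrt T\tr A_t-\|A_t^\circ\|_F^2$. The next lemma shows that this makes the trace large and keeps the trace-free part small.

\begin{lemma}\label{lem:signs}
With probability tending to one, $\|A_T^\circ\|_F\le CT^{3/4}$ and $\tr A_T\ge cT$.
\end{lemma}

\begin{proof}
Fix $r>0$ so small that $\omega(r)^2\le\kappa/4$, and that $\nu\ge\nu_{\min}/2$ at all parameters in $\Theta$ within distance $r$ of $\theta_0$. Since $m\ge\sqrt T$, the event $\|\bar\theta-\theta_0\|\le r$ has probability tending to one by Lemma~\ref{lem:pilot}. We work on this event, conditionally on $\F_m$. Then $c\le\nu_t(\bar\theta)\le C$ and $\|h_t\|\le C$.

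Let $t>m$, and let $u\in\R^d$ be $\F_{t-1}$-measurable. We have $(u^\top\nabla f_t(\bar\theta))^2\ge\frac12(u^\top\nabla f_t(\theta_0))^2-\omega(r)^2\|u\|^2$, so (D) gives $\E[(u^\top h_t)^2|\F_{t-1}]\ge c\|u\|^2$. As $|u^\top h_t|\le C\|u\|$, this implies
\begin{equation}\label{eq:excite}
\E\big[\,|u^\top h_t|\ \big|\,\F_{t-1}\big]\ge c\|u\| .
\end{equation}

Put $X_t=\varepsilon_te_{j(t)}h_t^\top$. By the choice of sign,
\[
b_t:=\langle\sqrt T\,I-A_{t-1}^\circ,X_t\rangle=\big|e_{j(t)}^\top(\sqrt T\,I-A_{t-1}^\circ)h_t\big|\ge0 .
\]
Since $A_{t-1}^\circ$ has trace zero, $\langle A_{t-1}^\circ,X_t^\circ\rangle=\langle A_{t-1}^\circ,X_t\rangle=\sqrt T\tr X_t-b_t$. Expanding $\|A_{t-1}^\circ+X_t^\circ\|_F^2$ and summing gives the identity
\begin{equation}\label{eq:identity}
\|A_t^\circ\|_F^2+2\sum_{m<s\le t}b_s=2\sqrt T\,\tr A_t+\sum_{m<s\le t}\|X_s^\circ\|_F^2 .
\end{equation}
The right side is at most $CT^{3/2}$. Hence $\|A_t^\circ\|_F\le CT^{3/4}$ for every $t$. This proves the first claim and also gives $b_t\le CT^{3/4}$.

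For the second claim, apply \eqref{eq:excite} to row $j=j(t)$ of $\sqrt T\,I-A_{t-1}^\circ$. The norm of a row is at least its diagonal entry, so
\[
\E[b_t|\F_{t-1}]\ge c\big(\sqrt T-(A_{t-1}^\circ)_{jj}\big).
\]
During one cycle of $d$ periods, $j$ visits each index once, while $A^\circ$ has trace zero and moves by at most $C$. The right sides in a cycle therefore add up to at least $c(d\sqrt T-C)$. Summing over the $n$ cycles gives $\sum_t\E[b_t|\F_{t-1}]\ge cT^{3/2}$ for large $T$.

The martingale $\sum_t(b_t-\E[b_t|\F_{t-1}])$ has variance at most $CT^{5/2}=o(T^3)$. By Chebyshev's inequality, $\sum_tb_t\ge cT^{3/2}$ with probability tending to one. Then \eqref{eq:identity} gives $2\sqrt T\tr A_T\ge cT^{3/2}-CT$, which proves the second claim.
\end{proof}

\begin{corollary}\label{cor:cond}
The output of Algorithm~\ref{alg:white} satisfies the conditions of Theorem~\ref{thm:normal} with $\Sigma=I$. Moreover, $\mu\ge c\sqrt T$ with probability tending to one.
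\end{corollary}

\begin{proof}
Condition~1 holds by construction. By (B) and Lemma~\ref{lem:pilot}, $\max_t|\nu_t(\theta_0)/\nu_t(\bar\theta)-1|\pto0$. Hence $\sum_t\|v_t\|^3=O_P(n^{-1/2})$ and
\[
VDV^\top=\frac1n\sum_{t>m}\frac{\nu_t(\theta_0)^2}{\nu_t(\bar\theta)^2}\,e_{j(t)}e_{j(t)}^\top\pto I ,
\]
which is Condition~2.

Let $\bar G$ have rows $\nabla f_t(\bar\theta)^\top$, so that $V\bar G=A_T/\sqrt n$. On the event of Lemma~\ref{lem:signs}, $\mu\ge c\sqrt T$ and $V\bar G-\mu I=A_T^\circ/\sqrt n$. Therefore
\[
\|\mu I-VG\|\le CT^{1/4}+\|V\|\sqrt T\,\big(\omega(\|\bar\theta-\theta_0\|)+\omega(\|\tp-\theta_0\|)\big)=o_P(\sqrt T).
\]
Multiplying by $\|\tp-\theta_0\|=O_P(T^{-1/2})$ gives Condition~3.
\end{proof}

\subsection{Construction of confidence intervals}\label{sec:ci}

\begin{theorem}[Main result]\label{thm:main}
Under (A)--(D), the output of Algorithm~\ref{alg:main} satisfies the following for every $\alpha\in(0,1)$.
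\begin{enumerate}
\item $(WDW^\top)^{-1/2}(\td-\theta_0)\dto\mathcal N(0,I)$.
\item For each $(p,x)\in\mathcal Z$ with $\nabla f(p,x;\theta_0)\ne0$,
\[
\Pr\big[|f(p,x;\td)-f(p,x;\theta_0)|\le z_{\alpha/2}\widehat\sigma_{px}\big]\to1-\alpha .
\]
\item As $T,M\to\infty$ at any relative speed,
\[
\Pr\big[|f(p,x;\td)-f(p,x;\theta_0)|\le s_\alpha\ \text{ for all }(p,x)\in\mathcal Z\big]\to1-\alpha .
\]
\end{enumerate}
Both intervals have width $O_P(T^{-1/2})$.
\end{theorem}

The nonzero gradient in Part~2 cannot be dispensed with, whatever $W$ is used. In a linear model, the interval at a zero feature vector covers with probability one.

\begin{proof}
Part~1 follows from Theorem~\ref{thm:normal} and Corollary~\ref{cor:cond}. For coverage we use only the conditions of Theorem~\ref{thm:normal} and $\mu\pto\infty$.

Let $\mathcal S=\{(p,x)\}$ for Part~2 and $\mathcal S=\mathcal Z$ for Part~3. In both cases the half-width $s$ is the $(1-\alpha)$-quantile, exact or empirical, of
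\[
J=\sup_{\mathcal S}|\nabla f(p,x;\tp)^\top\zeta|,\qquad\zeta\sim\mathcal N(0,W\widehat DW^\top)\ \text{given the data}.
\]
The seminorm $N(u)=\sup_{\mathcal S}|\nabla f(p,x;\theta_0)^\top u|$ is not identically zero, by hypothesis in Part~2 and by (D) in Part~3. Let $\gamma\sim\mathcal N(0,I)$ be independent of the data, and let $F$ be the distribution function of $N(\Sigma^{1/2}\gamma)$. This variable is $\|\gamma\|$ times an independent, almost surely positive factor. So $F$ is continuous on $\R$ and strictly increasing on $[0,\infty)$.

\emph{The error.} We have $\mu(\td-\theta_0)\dto\Sigma^{1/2}\gamma$, and hence $\td\pto\theta_0$. By (A) and the mean value theorem,
\begin{equation}\label{eq:sup}
\mu\sup_{\mathcal S}|f(p,x;\td)-f(p,x;\theta_0)|=N\big(\mu(\td-\theta_0)\big)+o_P(1)\dto N(\Sigma^{1/2}\gamma).
\end{equation}

\emph{The half-width.} Since $\max_t|\nu_t(\tp)/\nu_t(\theta_0)-1|\pto0$, we have $V\widehat DV^\top\pto\Sigma$. Represent $\mu\zeta$ as $(V\widehat DV^\top)^{1/2}\gamma$. By (A),
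\[
|\mu J-N(\Sigma^{1/2}\gamma)|\le o_P(1)\,\|\gamma\|,
\]
where the $o_P(1)$ factor depends only on the data. Thus the conditional distribution function of $\mu J$ converges to $F$ in probability at each point. By Chebyshev's inequality, so does its empirical version from $M\to\infty$ draws. As $F$ is strictly increasing, $\mu s\pto F^{-1}(1-\alpha)$.

Together with \eqref{eq:sup} and the continuity of $F$, this shows that the coverage tends to $1-\alpha$. Finally, $s=O_P(1/\mu)$, which is $O_P(T^{-1/2})$ by Corollary~\ref{cor:cond}.
\end{proof}

\section{Conclusion and future directions}\label{sec:conclusion}

Non-anticipating weights make the noise term a martingale, but they do not make it Gaussian, because the contexts can still control its variance. Fixing that variance in advance and correcting the bias with signs restores the conclusions of \citet{wang}, at the parametric rate and with an elementary proof.

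We make no claim of efficiency. Each period contributes to the correction of only one coordinate, and $WDW^\top$ is asymptotically a multiple of $I$ even when some directions are much better explored than others. It would be useful to find the smallest width compatible with exact uniform coverage under (A)--(D).

\begin{thebibliography}{99}\small

\bibitem[Blackwell(1956)]{blackwell}
Blackwell D (1956) An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6:1--8.

\bibitem[Brown(1971)]{brown}
Brown BM (1971) Martingale central limit theorems. \emph{Ann. Math. Statist.} 42:59--66.

\bibitem[Deshpande et~al.(2018)]{deshpande}
Deshpande Y, Mackey L, Syrgkanis V, Taddy M (2018) Accurate inference for adaptive linear models. \emph{Proc. ICML}, 1194--1203. Revised text: arXiv:1712.06695.

\bibitem[Hadad et~al.(2021)]{hadad}
Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. \emph{Proc. Natl. Acad. Sci.} 118(15):e2014602118.

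\bibitem[Hall and Heyde(1980)]{hallheyde}
Hall P, Heyde CC (1980) \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Khamaru et~al.(2021)]{khamaru}
Khamaru K, Deshpande Y, Lattimore T, Mackey L, Wainwright MJ (2021) Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

\bibitem[Lai and Wei(1982)]{laiwei}
Lai TL, Wei CZ (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10:154--166.

\bibitem[Leiner et~al.(2026)]{leiner}
Leiner J, Bibaut A, Kallus N, Ramdas A, Khamaru K (2026) Adaptive inference for functionals of M-estimands. arXiv:2609.39274.

\bibitem[Lin et~al.(2023)]{lin}
Lin L, Khamaru K, Wainwright MJ (2023) Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.

\bibitem[Luedtke and van~der Laan(2016)]{luedtke}
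Luedtke AR, van der Laan MJ (2016) Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44:713--742.

\bibitem[Robbins(1952)]{robbins}
Robbins H (1952) Some aspects of the sequential design of experiments. \emph{Bull. Amer. Math. Soc.} 58:527--535.

\bibitem[So and Shin(1999)]{soshin}
So BS, Shin DW (1999) Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. \emph{Econometric Theory} 15:165--176.

\bibitem[Spencer(1977)]{spencer}
Spencer J (1977) Balancing games. \emph{J. Combin. Theory Ser. B} 23:68--74.

\bibitem[Wang et~al.(2020)]{wang}
Wang Y, Chen X, Chang X, Ge D (2020) Uncertainty quantification for demand prediction in contextual dynamic pricing. arXiv:2003.07017. Journal version: \emph{Production Oper. Management} 30 (2021), 1703--1717.

\bibitem[Ying et~al.(2023)]{ying}
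Ying M, Khamaru K, Zhang CH (2023) Adaptive linear estimating equations. arXiv:2307.07320.

\end{thebibliography}

\appendix
\section{Proofs of Additional Statements}

These two results show how much of the original statements survives once the variance is assumed stable. Neither is used in the proof of Theorem~\ref{thm:main}.

\subsection{Unequal rates}

\begin{proposition}\label{prop:rates}
Conclusion \eqref{eq:normal} of Theorem~\ref{thm:normal} still holds if Condition~2 is replaced by the following: there are deterministic positive definite matrices $B=B_T$ with $\sum_t\|B^{-1}v_t\|^3\pto0$ and $B^{-1}VDV^\top B^{-1}\pto I$.
\end{proposition}

\begin{proof}
Let $H=(VDV^\top)^{1/2}$ and multiply \eqref{eq:decomp} by $H^{-1}$. The second term tends to zero in probability by Condition~3. So does the third, because $\|H^{-1}V\|\le1/\nu_{\min}$. The noise step of Theorem~\ref{thm:normal}, applied to $B^{-1}V$, gives $B^{-1}V\xi\dto\mathcal N(0,I)$.

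It remains to show that $H^{-1}B\pto I$. Take orthonormal eigenbases of $H$ and $B$. Let $\pi_{ij}$ be the inner product of the $i$th eigenvector of $H$ with the $j$th eigenvector of $B$. Let $\lambda_{ij}>0$ be the $j$th eigenvalue of $B$ divided by the $i$th eigenvalue of $H$. Since $|\lambda-1|\le|\lambda-1/\lambda|$ for $\lambda>0$,
\begin{align*}
\|H^{-1}B-I\|_F^2&=\sum_{i,j}(\lambda_{ij}-1)^2\pi_{ij}^2\le\sum_{i,j}(\lambda_{ij}-1/\lambda_{ij})^2\pi_{ij}^2\\
&=\tr(BH^{-2}B)+\tr(B^{-1}H^2B^{-1})-2d\pto0 . \qedhere
\end{align*}
\end{proof}

\subsection{The original whitening matrix}

\begin{proposition}
Let $W$ be given by \eqref{eq:oldW}, with $w_t=0$ when $u_t=0$, and let $\eta\to0$ and $\eta T\to\infty$. Suppose that $\eta^{-1}WDW^\top\pto\Sigma$ for a deterministic positive definite $\Sigma$. Then Parts~1--3 of Theorem~\ref{thm:main} hold for this $W$, with widths of order $\sqrt\eta$.
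\end{proposition}

\begin{proof}
Take $\mu=\eta^{-1/2}$ and $V=\mu W$. Conditions~1 and~2 of Theorem~\ref{thm:normal} hold, since $\sum_t\|v_t\|^3\le\sqrt\eta\,\|V\|_F^2\pto0$.

Each step of \eqref{eq:oldW} with $u_t\ne0$ multiplies $Q_t$ on the right by $I-\lambda_tu_tu_t^\top/\|u_t\|^2$ for some $\lambda_t\in[0,1]$. Hence $\|I-WU\|=\|Q_{T+1}\|\le1$, where $U$ has rows $u_t^\top$. As $\omega$ is bounded, Lemma~\ref{lem:pilot} gives $\E\,\omega(\|\widehat\theta_k-\theta_0\|)^2\to0$ as $k\to\infty$, uniformly in $T\ge k$. So $\E\|U-G\|_F^2=o(T)$, and
\[
\|\mu I-VG\|\le\mu+\|V\|\,\|U-G\|_F=o_P(\sqrt T).
\]
This gives Condition~3. Since $\mu\to\infty$, the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
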